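# On Root-n Convergence in Total Variation for Convex Models and Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal P$ be a convex set of probability measures on a Polish space, closed in total variation. We show that every $P\in\mathcal P$ can be estimated from an i.i.d. sample at rate $n^{-1/2}$ in total variation if and only if the unit balls of the score spaces have envelopes with uniformly bounded integrals. In that case a linear unbiased estimator satisfies the central limit theorem in the total variation norm. We then consider samples from a sum $Y+Z$ of independent random vectors in $\mathbb R^d$, where $Z$ has a known law with a finite moment of order $\gamma$, and $Y$ is restricted only by a bound on its moment of order $\gamma$. The law of the sum is estimable at this rate if and only if $\gamma>d$ and the distance to the zero set of the characteristic function of $Z$ lies in $L^{\gamma-d}(\mathbb R^d)$. If instead $d=1$, $Y$ is confined to a compact interval, and $Z$ has density $e^{-V}$ with $V$ a polynomial, the rate is attainable if and only if $Z$ is not Gaussian.

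**Keywords** Total variation · Convolutions · Limit theorems · Unbiased density estimator · Zeros of characteristic functions

**Mathematics Subject Classification** Primary 62G07 · 60B12 · Secondary 62C20 · 60E10

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent with a common law $P$ from a model $\mathcal P$, and let $\tilde P_n$ be an estimator of $P$. Nickl [15] obtained limit theorems in $\mathsf C_0$ and $L^p$ for convolutions of the random signed measure $\sqrt n(\tilde P_n-P)$ with smooth functions. As he observes, no smoothness would be needed if this measure converged in the total variation norm. He rules that out for infinite-dimensional models and works in spaces of distributions instead.

For the usual smoothness classes the rate $n^{-1/2}$ is indeed out of reach in total variation, see Chap. 15 in [5]. But dimension alone does not decide the matter. Two exceptions are classical: laws on the integers with $\sum_k\sqrt{P\{k\}}<\infty$ (Sect. 7.3 in [7]), and light-tailed densities whose characteristic functions have compact support [4]. The purpose of this paper is to determine exactly which closed convex models admit the rate.

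The general answer is given in Sect. 2. To each closed convex model we attach a number $\Gamma$, the largest integral of the envelope of a unit ball of scores. If $\Gamma=\infty$, every estimator misses the rate at a generic $P$. If $\Gamma<\infty$, some linear unbiased estimator has risk at most $\Gamma/\sqrt n$ for all $n$ and $P$, and it is asymptotically Gaussian in the total variation norm. Asymptotically, no estimator improves on this risk bound by more than the factor $\sqrt{2/\pi}$.

In Sect. 3 we evaluate the criterion when the observations are sums $Y+Z$ of independent vectors in $\mathbb R^d$. Here $Z$ has a known law with $E|Z|^\gamma<\infty$, and $Y$ is arbitrary subject to a bound on $E|Y|^\gamma$. One might expect the answer to depend on how fast the characteristic function of $Z$ decays. It depends only on the set $\Lambda$ where that function *vanishes*: the rate is attainable if and only if
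$$\gamma>d\qquad\text{and}\qquad\int_{\mathbb R^d}\operatorname{dist}(\xi,\Lambda)^{\gamma-d}\,d\xi<\infty. \tag{1}$$
The estimator is explicit and has no bandwidth. On $\Lambda$ the error of the empirical characteristic function is observed exactly, and the moment condition makes this error smooth. We interpolate it from $\Lambda$, subtract the interpolant, and invert the Fourier transform.

Section 4 shows that this happens in familiar mixture models. If $Z$ has density proportional to $e^{-|x|^N}$ with $N\ge4$ even, then (1) holds exactly when $\gamma>Nd$. For real $Y$ in a compact interval and noise density $e^{-V}$, with $V$ any polynomial for which this is a density, the Gaussian is the only case in which the rate fails. Earlier work is discussed in Sect. 4.3.

## 2 Convergence in Total Variation

### 2.1 Models, Scores and Envelopes

Let $S$ be a Polish space and $M(S)$ the Banach space of finite signed Borel measures on $S$, with norm $\|\mu\|_{TV}=|\mu|(S)$. We write $Pg=\int g\,dP$, and $g\cdot P$ for the measure with density $g$ with respect to $P$. A *model* is a nonempty, convex, norm-closed set $\mathcal P\subset M(S)$ of probability measures. An *estimator* is a sequence of maps $\tilde P_n:S^n\to M(S)$ such that $\tilde P_n(A)$ is measurable for each Borel set $A$. The minimax risk is
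$$R_n(\mathcal P)=\inf_{\tilde P_n}\sup_{P\in\mathcal P}E_P\|\tilde P_n-P\|_{TV}.$$

The *score space* at $P\in\mathcal P$ is
$$\mathcal S_P=\{g\in L^\infty(P):(1\pm\varepsilon g)\cdot P\in\mathcal P\text{ for some }\varepsilon>0\}.$$
By convexity it is a linear space, and its elements have mean zero. We define
$$\Gamma(P)=\sup\Big\{\int\max_{i\le k}|g_i|\,dP:\ k\ge1,\ g_i\in\mathcal S_P,\ Pg_i^2\le1\Big\},\qquad \Gamma(\mathcal P)=\sup_{P\in\mathcal P}\Gamma(P).$$
If $e_1,\dots,e_k$ are orthonormal in $L^2(P)$, the unit ball of their span has envelope $(\sum e_j^2)^{1/2}$. Hence
$$\Gamma(P)=\sup\int\Big(\sum_je_j^2\Big)^{1/2}dP, \tag{2}$$
the supremum being over finite orthonormal systems in $\mathcal S_P$. Without the square root, this supremum would be the dimension of $\mathcal S_P$.

**Lemma 1** *Let $\mathcal O$ be a neighborhood of $P$ in the model $\mathcal P$, and let $\tilde P_n$ be an estimator.*

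1. *We have $\liminf_n\sup_{Q\in\mathcal O}\sqrt n\,E_Q\|\tilde P_n-Q\|_{TV}\ge\sqrt{2/\pi}\,\Gamma(P)$.*
2. *If $Q^n(\sqrt n\|\tilde P_n-Q\|_{TV}>a)\le1/4$ for all $n$ and all $Q\in\mathcal O$, then $\Gamma(P)\le6a$.*

*Proof* Let $e_1,\dots,e_k\in\mathcal S_P$ be orthonormal. For $\theta$ near zero, $P_\theta=(1+\sum\theta_je_j)\cdot P$ lies in $\mathcal O$. This family is differentiable in quadratic mean at zero, with the identity as information matrix.

We use the local asymptotic minimax theorem (Theorem 8.11 in [21]). For a differentiable parameter $\psi(\theta)$ and a loss with convex symmetric sublevel sets, it bounds the limiting local maximal risk at scale $\sqrt n$ from below by the expected loss of $\dot\psi(0)G$, where $G$ is standard normal in $\mathbb R^k$.

Take $\psi(\theta)=(P_\theta(A_l))_l$ for a finite Borel partition $(A_l)$, and the loss $w(\|\cdot\|_{\ell^1})$ with $w(u)=u$ or $w(u)=1\{u>a\}$. Passing to a partition does not increase total variation. Along increasing partitions that generate the Borel sets, $\|\dot\psi(0)G\|_{\ell^1}$ increases to $U=\int|\sum G_je_j|\,dP$. Therefore
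$$\liminf_n\sup_{Q\in\mathcal O}E_Q\,w\big(\sqrt n\|\tilde P_n-Q\|_{TV}\big)\ge Ew(U).$$
With $s=\int(\sum e_j^2)^{1/2}dP$ we have $EU=\sqrt{2/\pi}\,s$, so Part 1 follows from (2). Minkowski's inequality gives $EU^2\le s^2$, and the Paley–Zygmund inequality then gives $\Pr(U>EU/4)\ge9/(8\pi)>1/4$. In Part 2 we thus have $a\ge EU/4\ge s/6$. □

### 2.2 A Characterization for Convex Models

Let $\mu$ be a $\sigma$-finite measure on $S$ and $T:S\times S\to\mathbb R$ a measurable function. We write $T_x=T(x,\cdot)$ and
$$J(T,P)=\int(\operatorname{Var}_PT_x)^{1/2}\,d\mu(x).$$

**Definition 1** We call $T$ an *unbiased kernel* for $\mathcal P$ if $T(\cdot,y)\in L^1(\mu)$ for all $y$, and $x\mapsto PT_x$ is a $\mu$-density of $P$ for every $P\in\mathcal P$. The associated estimator is
$$\tilde P_n=\Big(\frac1n\sum_{i=1}^nT(\cdot,X_i)\Big)\cdot\mu. \tag{3}$$

**Theorem 1** *For a nonempty, convex, norm-closed set $\mathcal P$ of probability measures on $S$, the following are equivalent.*

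(a) *Some estimator satisfies $\|\tilde P_n-P\|_{TV}=O_P(n^{-1/2})$ for every $P\in\mathcal P$.*

(b) *$\Gamma(\mathcal P)<\infty$.*

(c) *For some $\mu$ there is an unbiased kernel with $\sup_{P\in\mathcal P}J(T,P)<\infty$.*

(d) *For some estimator and every $P\in\mathcal P$, the sequence $\sqrt n(\tilde P_n-P)$ converges in law in $M(S)$ to a centered Gaussian limit.*

*If (b) fails, then for every estimator the set of $P$ at which the bound in (a) holds is meagre in $\mathcal P$. In all cases,*
$$\sqrt{2/\pi}\;\Gamma(\mathcal P)\le\liminf_n\sqrt n\,R_n(\mathcal P)\le\sup_n\sqrt n\,R_n(\mathcal P)\le\Gamma(\mathcal P). \tag{4}$$

*Proof* Write $\Gamma=\Gamma(\mathcal P)$. Clearly (d) implies (a).

*(a) implies (b).* Fix an estimator. For $a\in\mathbb N$ let
$$\mathcal F_a=\{P\in\mathcal P:P^n(\sqrt n\|\tilde P_n-P\|_{TV}>a)\le1/4\text{ for all }n\}.$$
These sets are closed, because $\|P^n-Q^n\|_{TV}\le n\|P-Q\|_{TV}$. Their union contains every $P$ at which the bound in (a) holds.

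Suppose that $\mathcal F_a$ contains the ball in $\mathcal P$ with center $P_0$ and radius $3t$, where $0<t<1$. For any $P\in\mathcal P$, the measure $P_t=(1-t)P_0+tP$ is then interior to $\mathcal F_a$, so $\Gamma(P_t)\le6a$ by Lemma 1. If $g\in\mathcal S_P$, then $g'=\sqrt t\,g\,dP/dP_t$ belongs to $\mathcal S_{P_t}$, and $P_tg'^2\le Pg^2$ because $dP/dP_t\le1/t$. Hence $\sqrt t\,\Gamma(P)\le\Gamma(P_t)$, which gives $\Gamma\le6a/\sqrt t$.

So if $\Gamma=\infty$, all the $\mathcal F_a$ are nowhere dense. This proves the assertion on meagre sets, and (a) fails by Baire's theorem.

*(b) implies (c).* We construct a kernel with $\sup_PJ(T,P)\le\Gamma$, in three steps.

First we show that $\mathcal P$ is dominated. Let $P$ be the average of $P_1,\dots,P_k\in\mathcal P$. The functions $g_i=dP_i/dP-1$ lie in $\mathcal S_P$ and satisfy $Pg_i^2\le k$. Thus
$$\int\max_{i\le k}\frac{dP_i}{dP}\,dP\le1+\Gamma\sqrt k.$$
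If each $P_i$ gives mass at least $\varepsilon$ to a set that is null for its predecessors, the left side is at least $k\varepsilon$. Such sequences therefore have bounded length. Choose one that cannot be extended for each $\varepsilon=1,1/2,1/3,\dots$. A mixture of all the chosen measures, with positive weights, dominates $\mathcal P$.

It follows that $\mathcal P$ is separable. Let $P_1,P_2,\dots$ now be a dense sequence and put $\mu=\sum2^{-i}P_i$. Then $\mu$ belongs to $\mathcal P$ and dominates it. We denote $\mu$-densities by lower case letters and note that $p_i\le2^i$.

Second, we treat the compact convex hull $\mathcal P_k$ of $\mu,P_1,\dots,P_k$. Let $\mathcal T_k$ be the convex set of measurable $T$ such that $\int\|T_x\|_{L^2(\mu)}d\mu(x)<\infty$ and $PT_x=p(x)$ a.e. for each $P\in\mathcal P_k$. On $\mathcal T_k\times\mathcal P_k$ the function $J$ is convex in $T$. It is continuous in $P$, and concave in $P$ because the variance is.

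Suppose that $P\in\mathcal P_k$ has all mixing weights positive. Let $(e_j)$ be an $L^2(P)$-orthonormal basis of the span of $\{q/p-1:Q\in\mathcal P_k\}$, which is a subspace of $\mathcal S_P$. The bounded function
$$T(x,y)=p(x)\Big(1+\sum_je_j(x)e_j(y)\Big)$$
belongs to $\mathcal T_k$, and $J(T,P)=\int(\sum e_j^2)^{1/2}dP\le\Gamma$. Since $P\mapsto\inf_TJ(T,P)$ is concave and nonnegative, it is bounded by $\Gamma$ on all of $\mathcal P_k$.

By Fan's minimax theorem [8], infimum and maximum can be interchanged for a function that is convex in its first variable, and concave and continuous in a second variable ranging over a compact convex set. We obtain kernels $T^k$ with
$$T^k\in\mathcal T_k,\qquad\max_{P\in\mathcal P_k}J(T^k,P)\le\Gamma+1/k. \tag{5}$$

Third, we pass to the limit. Property (5) is preserved if $T^k$ is replaced by a convex combination of $T^k,T^{k+1},\dots$. The functions $x\mapsto\|T^k_x\|_{L^2(\mu)}$ have integrals at most $\Gamma+2$. By Komlós' theorem [13], a sequence bounded in $L^1(\mu)$ has a subsequence whose Cesàro means converge a.e. to a finite limit. Averaging the terms numbered $k+1$ to $2k$ of the corresponding subsequence of kernels, we may assume that
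$$s(x)=\sup_k\|T_x^k\|_{L^2(\mu)}<\infty\quad\text{a.e.}$$
The functions $T^k(x,y)/(1+s(x))$ are then bounded in $L^2(\mu\otimes\mu)$. By weak compactness and Mazur's lemma, further convex combinations converge in that space. After passing to a subsequence, we have a measurable $T$ with $T^k_x\to T_x$ in $L^2(\mu)$ for a.e. $x$. Since $p_i$ is bounded, $P_iT_x=p_i(x)$ a.e., and Fatou's lemma gives $J(T,P_i)\le\Gamma$.

For general $P\in\mathcal P$, choose $Q_l$ among the $P_i$ with $q_l\to p$ in $L^1(\mu)$ and a.e. By Fatou's lemma, $v(x)=\liminf_l\operatorname{Var}_{Q_l}T_x$ satisfies $\int\sqrt v\,d\mu\le\Gamma$, and $P(T_x-p(x))^2\le v(x)$ a.e. Moreover,
$$|PT_x-q_l(x)|\le(PT_x^2+Q_lT_x^2)^{1/2}\|P-Q_l\|_{TV}^{1/2}.$$
For a.e. $x$ the right side tends to zero along a subsequence. Hence $PT_x=p(x)$ a.e. and $J(T,P)\le\Gamma$. Finally, $T(\cdot,y)\in L^1(\mu)$ for $\mu$-a.e. $y$, and we set $T(\cdot,y)=0$ for the other $y$.

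*(c) implies (d).* A centered random element $W$ of $L^1(\mu)$ satisfies the central limit theorem if $\int(EW(x)^2)^{1/2}d\mu(x)<\infty$, see p. 205 in [1]. Apply this to $W=T(\cdot,X_1)-p$ and the estimator (3).

The same estimator satisfies $E_P\|\tilde P_n-P\|_{TV}\le J(T,P)/\sqrt n$. With the kernel constructed above, this gives the upper bound in (4). The lower bound follows from Lemma 1. □

We call $\mathcal P$ a *root-n model* if it has the equivalent properties of Theorem 1.

## 3 Convolution Models

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, let $F\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$, and put $\langle y\rangle=(1+|y|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line. For a probability measure $\kappa$ and $\gamma,B>0$, set
$$\mathcal P(\kappa,\gamma,B)=\Big\{\kappa*Q:\ Q\text{ a probability measure},\ \int|y|^\gamma dQ(y)\le B\Big\}.$$
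This set is convex. It is norm-closed because the admissible $Q$ form a weakly compact set. We write
$$\Lambda=\{\xi\in\mathbb R^d:F\kappa(\xi)=0\},\qquad\delta(\xi)=\operatorname{dist}(\xi,\Lambda),\qquad\beta=\gamma-d,$$
with $\delta=\infty$ if $\Lambda$ is empty.

**Theorem 2** *Let $\gamma,B>0$ and suppose that $\int|z|^\gamma d\kappa(z)<\infty$. Then $\mathcal P(\kappa,\gamma,B)$ is a root-n model if and only if $\beta>0$ and $\int\delta^\beta d\lambda<\infty$. In that case the estimator (9) below, which depends only on $\Lambda$ and $\gamma$, is unbiased, has risk $O(n^{-1/2})$ uniformly over the model, and satisfies the central limit theorem in $L^1(\mathbb R^d)$.*

*Proof* We first prove sufficiency, by constructing an unbiased kernel. Since $\delta$ is Lipschitz and $\delta^\beta$ is integrable, $\delta$ is bounded.

Fix an integer $r\ge\gamma$. Choose finitely many points $a_l$ with $|a_l|\le1/2$ at which interpolation by polynomials of degree less than $r$ is uniquely solvable. There is an $\varepsilon\in(0,1/2)$ such that this remains true when each point is moved by at most $\varepsilon$, with a uniform bound on the coefficients of the Lagrange polynomials. Put $A=2/\varepsilon$ and
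$$h_0(\xi)=\sup_\eta\big(A\delta(\eta)-\tfrac12|\xi-\eta|\big),\qquad h(\xi)=\max\big(h_0(\xi),\tfrac12e^{-|\xi|}\big).$$
The function $h$ is positive and Lipschitz with constant $1/2$, and $h\ge A\delta$. We claim that
$$\int h^\beta d\lambda<\infty. \tag{6}$$
If $h_0(\xi)>0$, there is an $\eta$ for which both $h_0(\xi)$ and $|\xi-\eta|$ are at most $2A\delta(\eta)$. For $|\zeta-\eta|\le\delta(\eta)/2$ we have $\delta(\eta)/2\le\delta(\zeta)\le3\delta(\eta)/2$ and $|\xi-\zeta|\le(4A+1)\delta(\zeta)$. Consequently
$$h_0(\xi)^\beta\le C\int_{\{\delta>0\}}\delta(\zeta)^{\beta-d}\,1\{|\xi-\zeta|\le(4A+1)\delta(\zeta)\}\,d\zeta.$$
Integration over $\xi$ gives $\int h_0^\beta\le C\int\delta^\beta$, and (6) follows.

We next use a partition of unity adapted to $h$ (Theorem 1.4.10 in [9]). There are open balls $B_i$, $i\ge1$, of bounded overlap, with centers $\xi_i$ and radii $h_i=h(\xi_i)$, and functions $\chi_i\in C_c^\infty(B_i)$ such that
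$$\sum_i\chi_i=1,\qquad|D^\alpha\chi_i|\le C_\alpha h_i^{-|\alpha|}.$$
On $B_i$ we have $h_i/2\le h\le3h_i/2$, and hence $\delta\le\varepsilon h_i$. We can therefore choose zeros $\zeta_{il}\in\Lambda\cap B_i$ within distance $\varepsilon h_i$ of the points $\xi_i+h_ia_l$. The Lagrange polynomials $\ell_{il}$ for these nodes satisfy $|D^\alpha\ell_{il}|\le Ch_i^{-|\alpha|}$ on $B_i$. Define
$$I_i\varphi=\sum_l\varphi(\zeta_{il})\ell_{il},\qquad I\varphi=\sum_i\chi_iI_i\varphi,\qquad E_y=e_y-Ie_y,$$
where $e_y(\xi)=e^{i\xi\cdot y}$. Note that $I\varphi=0$ whenever $\varphi$ vanishes on $\Lambda$.

The main estimate is
$$|D^\alpha E_y(\xi)|\le C\langle y\rangle^{|\alpha|}\min\{1,\langle y\rangle h(\xi)\}^\beta,\qquad|\alpha|\le d. \tag{7}$$
If $\langle y\rangle h(\xi)\ge1$, it follows from $|D^\alpha Ie_y|\le Ch^{-|\alpha|}$. Otherwise, let $\tau_i$ be the remainder in the Taylor expansion of $e_y$ of degree $r-1$ at $\xi_i$. On $B_i$ we have $|D^\alpha\tau_i|\le C|y|^rh_i^{r-|\alpha|}$. The same bound holds for $e_y-I_ie_y=\tau_i-I_i\tau_i$. Leibniz' rule, applied to $E_y=\sum\chi_i(e_y-I_ie_y)$, gives
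$$|D^\alpha E_y|\le C\langle y\rangle^{|\alpha|}(\langle y\rangle h)^{r-|\alpha|}.$$
This proves (7), since $r-|\alpha|\ge\beta$.

By (6) and (7), $E_y$ is integrable, and we put $T(\cdot,y)=F^{-1}E_y$. For $j\ge0$ let
$$A_j=\{y:2^j\le\langle y\rangle<2^{j+1}\},\qquad W_j=\int\min\{1,2^jh\}^{2\beta}d\lambda.$$
Summing two geometric series shows that $\sum_j2^{-j\beta}W_j\le C\int h^\beta<\infty$. Plancherel's theorem and (7) give
$$\int(1+2^{-j}|x|)^{2d}\,|T(x,y)|^2dx\le CW_j,\qquad y\in A_j.$$
In particular, $T(\cdot,y)$ is integrable. Since $\int(1+2^{-j}|x|)^{-2d}dx=C2^{jd}$, two applications of the Cauchy–Schwarz inequality yield, for any probability measure $P$,
$$\begin{aligned}\int(P|T_x|^2)^{1/2}dx&\le\sum_j\int\Big(\int_{A_j}|T(x,y)|^2dP(y)\Big)^{1/2}dx\\&\le C\sum_j\big(2^{jd}P(A_j)W_j\big)^{1/2}\\&\le C\Big(\int\langle y\rangle^\gamma dP\Big)^{1/2}\Big(\sum_j2^{-j\beta}W_j\Big)^{1/2}.\end{aligned} \tag{8}$$

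The right side is bounded on $\mathcal P(\kappa,\gamma,B)$. For $P$ in this model, Fubini's theorem shows that $x\mapsto PT_x$ has Fourier transform $FP-I(FP)$. This equals $FP$, because $FP=F\kappa\,FQ$ vanishes on $\Lambda$. So $\operatorname{Re}T$ is an unbiased kernel with $\mu=\lambda$, and it satisfies (c) of Theorem 1. With $\mathbb P_n$ the empirical measure, the estimator (3) has the density
$$\tilde p_n=\operatorname{Re}F^{-1}\big(F\mathbb P_n-I(F\mathbb P_n)\big). \tag{9}$$
Its stated properties follow from the last part of the proof of Theorem 1.

For necessity we need the following standard weighted form of Wiener's lemma.

**Lemma 2** *Suppose that $\int|z|^\gamma d\kappa<\infty$. If $f$ is a real Schwartz function with $Ff\in C_c^\infty(\mathbb R^d\setminus\Lambda)$, then $f=\kappa*u$ for a real function $u$ with $\int\langle x\rangle^\gamma|u|\,d\lambda<\infty$.*

*Proof* Fix $\xi_0\notin\Lambda$ and a Schwartz function $b$ with $Fb=1$ on the unit ball. For $0<t\le1$ put
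$$b_t(x)=t^db(tx)e^{-i\xi_0\cdot x},\qquad v_t=b_t-\kappa*b_t/F\kappa(\xi_0).$$
In the convolution algebra $L^1((1+t|x|)^\gamma dx)$, the norm of $v_t$ is at most
$$|F\kappa(\xi_0)|^{-1}\iint|b(x-tz)-b(x)|(1+|x|)^\gamma dx\,d\kappa(z).$$
By dominated convergence this is less than one for small $t$. The measure $F\kappa(\xi_0)^{-1}\sum_{l\ge0}v_t^{*l}$ then has a finite absolute moment of order $\gamma$, and its Fourier transform equals $1/F\kappa$ near $\xi_0$. A finite smooth partition of unity on the support of $Ff$ now produces $u$, and we take its real part. □

Suppose that $\Gamma=\Gamma(\mathcal P(\kappa,\gamma,B))<\infty$. For $j\ge0$ let
$$U_j=\{\xi:\min(\delta(\xi),|\xi|)>2^{1-j}\}.$$
These sets are symmetric. For finitely many $j$, choose bounded symmetric Borel sets $D_j\subset U_j$ of positive measure. Let $\varphi$ be a smooth even probability density supported in the unit ball, and put
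$$f_j(x)=(F^{-1}1_{D_j})(x)\,F\varphi(2^{-j}x).$$
Then $f_j$ is real, and $Ff_j=1_{D_j}*2^{jd}\varphi(2^j\cdot)$ has compact support disjoint from $\Lambda\cup\{0\}$. Lemma 2 gives $f_j=\kappa*u_j$ with $\int u_j=0$. With $k=\gamma+d+1$, Plancherel's theorem and the rapid decay of $F\varphi$ give
$$f_j(0)=(2\pi)^{-d}\lambda(D_j),\qquad\int(1+2^{-j}|x|)^kf_j(x)^2dx\le C\lambda(D_j). \tag{10}$$

Let $\pi_j$ be the probability density proportional to $(1+2^{-j}|x|)^{-k}$. Its moment of order $\gamma$ is $C2^{j\gamma}$, and
$$\kappa*\pi_j\ge\pi_j\int(1+|z|)^{-k}d\kappa(z)=c\,\pi_j.$$
Take weights $w_j>0$ with $\sum w_j2^{j\gamma}=c_0$. Here $c_0=c_0(d,\gamma,B)$ is so small that $\sum w_j\pi_j$ has mass at most $1/4$ and $\gamma$th moment at most $B/4$. Add positive multiples of the countably many functions $|u_j(\cdot-z)|$, $z\in\mathbb Q^d$, keeping the mass below $1/2$ and the moment below $B/2$. Put the remaining mass at the origin. Call the resulting probability measure $Q$, and let $P=\kappa*Q$.

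For each $j$ and $z\in\mathbb Q^d$, the measures $Q\pm t\,u_j(\cdot-z)\cdot\lambda$ are admissible when $t$ is small. Hence $f_j(\cdot-z)\cdot\lambda=g_{j,z}\cdot P$ with $g_{j,z}\in\mathcal S_P$. Since $P\ge cw_j\pi_j\cdot\lambda$, (10) shows that for $|z|\le2^{j+1}$,
$$Pg_{j,z}^2\le\int\frac{f_j(x-z)^2}{cw_j\pi_j(x)}\,dx\le\frac{C2^{jd}\lambda(D_j)}{w_j}.$$
We normalize these scores and use monotone convergence to obtain
$$\Gamma\ge c\int\sup_j\ \sup_{z\in\mathbb Q^d,\ |z|\le2^{j+1}}\Big(\frac{w_j}{2^{jd}\lambda(D_j)}\Big)^{1/2}|f_j(x-z)|\,dx.$$
On the shell $2^j\le|x|<2^{j+1}$ we let $z$ tend to $x$. By (10), this gives
$$\Gamma\ge c\sum_j\big(w_j2^{jd}\lambda(D_j)\big)^{1/2}.$$
Now choose $w_j$ proportional to $2^{-j(\gamma+\beta)}\lambda(D_j)$. The constants do not depend on the sets $D_j$ or on their number, so
$$\sum_{j\ge0}2^{-j\beta}\lambda(U_j)\le C\,\Gamma^2<\infty.$$

Since $F\kappa(0)=1$, the measures $\lambda(U_j)$ are bounded away from zero for large $j$. Thus $\beta>0$. It follows that $\sum_j2^{-j\beta}\lambda\{\delta>2^{1-j}\}<\infty$. The term $j=0$ shows that $\Lambda$ is nonempty and that the Lipschitz function $\delta$ is bounded. Convergence of the series then gives $\int\delta^\beta d\lambda<\infty$. □

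*Remark 1* (Uniform Convergence) Suppose that (1) holds and that $P\in\mathcal P(\kappa,\gamma,B)$ has moments of orders $\gamma$ and $2\beta$. By (6) and (7),
$$\int\Big(\int|E_y(\xi)|^2dP(y)\Big)^{1/2}d\xi<\infty.$$
The central limit theorem in $L^1$ therefore applies on the Fourier side. Hence $\sqrt n(\tilde p_n-p)$ also converges in law in $\mathsf C_0(\mathbb R^d)$.

*Remark 2* (The Torus) There is no such phenomenon on $\mathbb T^d$. Consider the model of all $\kappa*Q$. At Haar measure, the score space contains the sine and cosine of every frequency $k\neq0$ with $F\kappa(k)\ne0$. By (2), $\Gamma^2$ is at least the number of these frequencies. So this is a root-n model only if it is finite-dimensional.

## 4 Some Applications

### 4.1 Estimating the Law of a Noisy Observation

Condition (1) is easy to check when the zeros are regularly spaced.

**Lemma 3** *Let $\Lambda$ be a union of spheres centered at the origin (pairs of points if $d=1$), and let $a>0$. Suppose that, for all large $b$, the interval $[b,b+Cb^{-a}]$ contains one of their radii, and $[0,b]$ contains at most $Cb^{1+a}$ of them. Then (1) holds if and only if $\gamma>d(1+1/a)$.*

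*Proof* The first assumption gives $\delta(\xi)\le C\langle\xi\rangle^{-a}$, so $a\beta>d$ is sufficient. By the second, at least half of $[b,2b]$ lies at distance $cb^{-a}$ or more from all radii. For $\beta>0$, the integral of $\delta^\beta$ over $b\le|\xi|\le2b$ is thus at least $cb^{d-a\beta}$. Summing over dyadic $b$ shows that $a\beta>d$ is necessary. □

*Example 1* (A random series) Let $Z=\sum_{k\ge1}\pm k^{-\alpha}$, with independent fair signs and $1/2<\alpha<1$. All moments of $Z$ are finite, and
$$\Lambda=\{\pi(l+\tfrac12)k^\alpha:l\in\mathbb Z,\ k\ge1\}.$$
Lemma 3 applies with $a=1/\alpha-1$. So $\mathcal P(\kappa,\gamma,B)$ is a root-n model if and only if $\gamma>1/(1-\alpha)$.

We now turn to noise densities with a polynomial exponent.

**Theorem 3** *Let $V$ be a real polynomial of even degree $N\ge2$ with positive leading coefficient, and let $\gamma,B>0$.*

1. *Suppose that $V$ is an even function, and let $\kappa$ have density proportional to $e^{-V(|x|)}$ on $\mathbb R^d$. Then $\mathcal P(\kappa,\gamma,B)$ is a root-n model if and only if $N\ge4$ and $\gamma>Nd$.*
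2. *Let $\kappa$ have density proportional to $e^{-V}$ on $\mathbb R$. Then the set of all $\kappa*Q$, with $Q$ a probability measure on $[-B,B]$, is a root-n model if and only if $N\ge4$.*

*Proof* By rescaling we may assume that $V$ is monic. Let $K$ be the density of $\kappa$. The set in Part 2 is closed for the same reason as $\mathcal P(\kappa,\gamma,B)$.

Suppose first that $N=2$. Then $\Lambda$ is empty, which settles Part 1. In Part 2, let $Q$ be uniform on $[-B,B]$ and $P=\kappa*Q$, with density $p$. The space $\mathcal S_P$ contains $(K*v)/p$ for every bounded $v$ on $[-B,B]$ with integral zero. If $u\in L^2(P)$ is orthogonal to all of these, then $y\mapsto\int u(x)K(x-y)\,dx$ is a.e. constant on $[-B,B]$. By uniqueness of Laplace transforms, $u$ is constant.

Thus $\mathcal S_P$ is dense among the centered functions in $L^2(P)$, and any such functions of norm at most one may be used in the definition of $\Gamma(P)$. Take $\sqrt k(1_{A_i}-1/k)$ for a partition into $k$ sets of equal probability. This gives $\Gamma(P)\ge\sqrt k(1-1/k)$ for every $k$, so $\Gamma(P)=\infty$.

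From now on let $N\ge4$, and put
$$\rho=\frac N{N-1},\qquad\phi=\frac\pi{2N-2},\qquad\omega=e^{i\phi},\qquad L=i\sin\phi+[0,\infty).$$
In both parts, Young's inequality gives
$$\int e^{b|x|}d\kappa(x)\le\exp(C+Cb^\rho),\qquad b\ge0. \tag{11}$$
For $t>0$ and $s\in\mathbb C$ let $\Phi_{t,s}(w)=iNsw-t^{-N}V(tw)$. As $(t,s)\to(\infty,1)$, this polynomial tends to $\Phi(w)=iNw-w^N$, which has a simple critical point at $\omega$. For large $t$ and $s$ near $1$, let $w_{t,s}$ be the critical point of $\Phi_{t,s}$ near $\omega$. As $t\to\infty$,
$$w_{t,s}\to s^{\rho-1}\omega,\qquad\Phi_{t,s}(w_{t,s})\to(N-1)\,i\omega s^\rho. \tag{12}$$
We need the following case of the saddle point method.

**Lemma 4** *Let $A_t$ be holomorphic in the upper half-plane and converge locally uniformly, as $t\to\infty$, to a function without zeros. Assume that $|A_t(w)|\le C|w|^C$ for $\operatorname{Im}w\ge\frac12\sin\phi$ and large $t$. Then for each $s$ in some disc centered at $1$,*
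$$\int_LA_t(w)e^{t^N\Phi_{t,s}(w)}dw=t^{-N/2}e^{t^N\Phi_{t,s}(w_{t,s})}\big(a(s)+o(1)\big),\qquad a(s)\ne0.$$

*Proof* Parametrize $L$ by $\theta=\arg w\in(0,\pi/2]$. Then
$$\operatorname{Re}\Phi(w)=-N\sin\phi-\sin^N\!\phi\;\frac{\cos N\theta}{\sin^N\theta}.$$
The last fraction tends to $+\infty$ as $\theta\to0$, and its derivative is $-N\cos((N-1)\theta)/\sin^{N+1}\theta$. Its critical points are the odd multiples of $\phi$, among them the endpoint $\pi/2$. Its values there are $\pm\sin^{1-N}\theta$, with the minus sign at $\theta=\phi$. So $\operatorname{Re}\Phi$ has its unique maximum on $L$ at $\omega$. Moreover, $\operatorname{Re}\Phi''(\omega)=-N(N-1)\sin\phi<0$.

For real $x$, the expression
$$x^{-2}\operatorname{Re}\big(\Phi_{t,s}(w_{t,s}+x)-\Phi_{t,s}(w_{t,s})\big)$$
is a polynomial with leading coefficient $-1$. By the above and continuity of its coefficients, it is at most $-c$ on $x\ge-\cos\phi$, for $t$ large and $s$ near $1$.

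Replace $L$ by $L+w_{t,s}-\omega$, together with the short segment joining the two initial points. On that segment $\operatorname{Re}\Phi_{t,s}\le\operatorname{Re}\Phi_{t,s}(w_{t,s})-c$, so its contribution is negligible. On the half-line, substitute $w=w_{t,s}+t^{-N/2}v$. By dominated convergence, $a(s)$ is the limiting amplitude at $s^{\rho-1}\omega$ times a complex Gaussian integral over $\mathbb R$. Neither factor vanishes. □

We now prove Part 1. Put $\nu=d/2-1$ and $b=|\xi|=Nt^{N-1}$. Then $F\kappa(\xi)$ is a positive multiple of
$$\operatorname{Re}\int_0^\infty H^{(1)}_\nu(bz)\,z^{\nu+1}e^{-V(z)}dz,$$
since the Hankel function $H_\nu^{(1)}$ has real part $J_\nu$ on the positive axis. We use two standard facts (Sects. 3.7 and 7.2 in [22]). The function $z^{\nu+1}H_\nu^{(1)}(z)$ is real on the positive imaginary axis. Also, $z^{1/2}e^{-iz}H_\nu^{(1)}(z)$ tends to a nonzero constant as $|z|\to\infty$ in the closed upper half-plane.

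Deform the path into the segment $[0,it\sin\phi]$ followed by $tL$. As $V$ is even, the segment makes a purely imaginary contribution. To the remaining integral we apply Lemma 4 with $s=1$ and
$$A_t(w)=(bt)^{1/2}w^{\nu+1}e^{-ibtw}H_\nu^{(1)}(btw).$$
It follows that $F\kappa(\xi)$ is a positive multiple of $\cos(\vartheta(b)+\vartheta_0)+o(1)$, where $\vartheta_0$ is a constant and
$$\vartheta(b)=\operatorname{Im}\big(ibz_b-V(z_b)\big),\qquad z_b=tw_{t,1}.$$
Since $V'(z_b)=ib$, we have $\vartheta'(b)=\operatorname{Re}z_b\sim(b/N)^{1/(N-1)}\cos\phi$. Hence, for large $b$, the radial profile of $F\kappa$ changes sign in $[b,b+Cb^{-1/(N-1)}]$.

By (11) and Jensen's formula, this profile, which is an entire function, has at most $Cb^\rho$ zeros in $[0,b]$. Part 1 follows from Theorem 2 and Lemma 3 with $a=1/(N-1)$.

In Part 2 the function $F\kappa$ need not have real zeros, and we verify (b) of Theorem 1 directly. Put $\xi=Nt^{N-1}$. In the integral defining $F\kappa(\xi s)$, move the path to $\mathbb R+it\sin\phi$ and split it at the imaginary axis. Up to a common constant multiple of $t$, the right half is the integral of Lemma 4 with $A_t=1$. The left half is the complex conjugate of the same integral formed with $V(-\,\cdot)$ and $\bar s$.

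By (12), the two halves have different exponential orders when $s$ is near $1$ and not real. For such $s$,
$$u_t(s):=t^{-N}\log|F\kappa(\xi s)|\ \to\ u(s):=(N-1)\big(\cos\phi\,|\operatorname{Im}s^\rho|-\sin\phi\operatorname{Re}s^\rho\big).$$
At $s=1$ the same expansions give $\limsup_tu_t(1)\le u(1)$.

The functions $u_t$ are subharmonic and, by (11), locally uniformly bounded above. Any sequence of such functions either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Theorem 4.1.9 in [9]). Therefore $u_t\to u$ in $L^1$ near $1$. Write $m_\varepsilon$ for the average over the disc $|s-1|\le\varepsilon$. Since $\operatorname{Re}s^\rho$ is harmonic and $\cos\phi>0$, we have $m_\varepsilon u\ge u(1)+c\varepsilon$ for all small $\varepsilon$.

Now let $P$ be in the model, and let $g\in\mathcal S_P$ be nonzero with $Pg^2\le1$. Then $g\cdot P$ has density $f=K*\sigma$ for a signed measure $\sigma$ on $[-B,B]$. By the Cauchy–Schwarz inequality and (11),
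$$\log|Ff(\zeta)|\le C+C|\operatorname{Im}\zeta|^\rho,\qquad\zeta\in\mathbb C.$$
The quotient $Ff/F\kappa=F\sigma$ is entire, so the logarithm of its modulus is subharmonic. Consequently
$$\begin{aligned}t^{-N}\log|Ff(\xi)|&\le u_t(1)-m_\varepsilon u_t+m_\varepsilon\big(t^{-N}\log|Ff(\xi\,\cdot)|\big)\\&\le-c\varepsilon+C\varepsilon^\rho+o(1),\end{aligned}$$
uniformly in $P$ and $g$. As $\rho>1$, we can fix $\varepsilon$ so that $-c\varepsilon+C\varepsilon^\rho<0$. Since $f$ is real and $|Ff|\le1$ on $\mathbb R$, we obtain $|Ff(\xi)|\le Ce^{-c|\xi|^\rho}$ for all real $\xi$.

Thus $f$ and $f'$ are bounded uniformly in $P$ and $g$. It follows that
$$f(x)^2\le C\int_x^{x+1}|f|\,d\lambda\le C\,P([x,x+1])^{1/2}\le Ce^{-|x|}.$$
All these densities $f$ have a common integrable envelope, so $\Gamma<\infty$. □

### 4.2 Convolutions of Estimators

In a root-n model, the continuous mapping argument considered in the introduction of [15] can be carried out. Let $G$ be $\mathbb R^d$ or $\mathbb T^d$, let $P$ and $P'$ belong to root-n models on $G$, and let $\tilde P_n$ and $\tilde P_n'$ be estimators as in Theorem 1(d), based on independent samples.

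Then $\sqrt n(\tilde P_n-P)*K$ converges in law in $\mathsf C_0(G)$, or in $L^p(G)$, for *every* $K$ in the respective space. Furthermore, $\sqrt n(\tilde P_n*\tilde P_n'-P*P')$ converges in law in $M(G)$. Indeed, it equals
$$\sqrt n(\tilde P_n-P)*P'+P*\sqrt n(\tilde P_n'-P')+\sqrt n(\tilde P_n-P)*(\tilde P_n'-P').$$
The first two terms converge jointly, and the last has norm $O_P(n^{-1/2})$.

### 4.3 Comparison with Earlier Results

*Convex models.* Lemma 1 is an application of the classical Hájek–Le Cam bound. The main content of Theorem 1 is that this local bound is attained, up to the factor $\sqrt{\pi/2}$, by one kernel for all $P$ and all $n$. The use of a minimax theorem to find an affine estimator on a convex model is familiar for real-valued functionals from Donoho and Liu [6], Juditsky and Nemirovski [11], and Polyanskiy and Wu [17]. It extends to total variation because $J(T,P)$ is concave in $P$. For $T(x,y)=K(x-y)$ with $K$ integrable, finiteness of $J$ is condition (11) of [15].

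Rosenblatt [19] showed that there is no nonnegative unbiased estimator for the class of all continuous densities, and Bickel and Lehmann [2] studied unbiased estimation in convex families. Local entropy determines the $L^2$ rate for convex classes of densities bounded above and below [20], but that result does not decide the present question.

*Convolution models.* Parametric rates for densities whose characteristic functions have compact support were obtained by Davis [3], Ibragimov and Khas'minskii [10] and, in $L^1$, Devroye [4]. If $F\kappa$ has compact support, (1) reduces to $\gamma>d$. By contrast, no member of the model in Part 2 of Theorem 3 has a compactly supported characteristic function. For Gaussian mixtures, Kim [12] proved that logarithmic factors are unavoidable under $L^2$ and Hellinger loss. We know of no earlier result in which isolated zeros of $F\kappa$ produce a parametric rate for the density.

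The zeros of the Fourier transform of $e^{-x^N}$ were studied by Pólya [16]. The principle that a smooth function with increasingly dense zeros must decay, which underlies (7), is used in the theory of Fourier uniqueness by Ramos and Sousa [18] and by Kulikov, Nazarov and Sodin [14].

Our characterization does not cover nonconvex models, and we make no claim that (9) has the smallest possible limiting covariance at a given $P$.
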